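\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\hL}{\hat{\mathsf{L}}_{\mathsf{Tr}}}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs for Learning-Based Low-Rank Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Main Theorem of Indyk, Vakilian and Yuan, a generalization bound for ``robust'' sketching vectors in learning-based low-rank approximation. The original argument estimates the Rademacher complexity of a class of ratios. We observe that, by the Cauchy--Schwarz inequality, each of these ratios is at least its own denominator. Robustness says that the denominator is usually large, so it bounds the loss directly, and only a binomial tail estimate remains. The resulting bound has a smaller error term and a smaller failure probability than the original.

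We also shorten the proof of their worst-case bound for mixed sketches to a single computation.
\end{abstract}

\section{Introduction}

Many fast algorithms for low-rank approximation compress the input $A\in\R^{n\times d}$ to a sketch $SA$, where $S\in\R^{m\times n}$ is random, and then approximate $A$ within the row space of the sketch~\cite{S06,CW09}. Indyk, Vakilian and Yuan~\cite{IVY19} proposed to learn $S$ from past inputs, and supported the proposal with two guarantees. The first (Theorem~4.1 there) says that appending rows to $S$ never increases the error. The second (Theorem~C.9 there, titled ``Main Theorem'') concerns $m=1$. It bounds the expected loss of a sketching vector in terms of its training loss, provided that the vector is robust on the training set.

The proof of the Main Theorem in~\cite{IVY19} transfers robustness from the sample to the distribution and back again. It then truncates the denominator of the loss and bounds a Rademacher complexity, using the contraction lemma for each of the $d$ singular directions. We show that only the first of these steps is needed.

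\paragraph{Our Results.}
For a unit vector $s$, the loss on $A$ is the negative of the ratio $\|AA^\top s\|^2/\|A^\top s\|^2$. Robustness asks that the denominator be at least $\delta$ for all but a $\rho$ fraction of the training matrices. The new step in our proof is to use the inequality
\[
\frac{\|AA^\top s\|^2}{\|A^\top s\|^2}\;\ge\;\|A^\top s\|^2 .
\]
It shows that a robust vector has small expected loss whatever its training loss is. There is therefore no need to compare the two losses uniformly over a class of functions.

Since the text of~\cite{IVY19} refers to each of its two guarantees as the main theorem, we prove both, in full and without using any of its lemmas.
\begin{itemize}
\item We prove the Main Theorem with its error term
\[
\frac{2(1+\eta)\rho}{1-\eta}+\frac{1-\delta}{\delta}+\frac{2d}{\sqrt N}+4\sqrt{\frac{2\log(4/\delta)}{N}}
\qquad\text{reduced to}\qquad
\frac{\delta\rho}{1-\eta}+1-\delta ,
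\]
and with a smaller failure probability. Here $N$ is the number of samples and $\eta\in(0,1)$ is a free parameter. See Section~\ref{sec:gen}.
\item We derive the worst-case bound from the definition of a best rank-$k$ approximation by one change of basis. This part shortens the known argument and does not rest on a new idea. See Section~\ref{sec:worst}.
\end{itemize}
Appendix~\ref{sec:nogrid}, which is not needed for either proof, uses the same inequality to treat all unit vectors at once.

\subsection{Related work}
The closest work is~\cite{IVY19}, from which we take the statements and definitions. We also keep its use of a Chernoff bound and a union bound to transfer robustness (Lemmas~C.3 and~C.4 there), and we prove that step in place by the standard exponential-moment method~\cite{C52}. The inequality displayed above is classical: it is an instance of the fact that Rayleigh quotients do not decrease along the power method. Our contribution is to notice that it replaces the rest of the proof.

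Bartlett, Indyk and Wagner~\cite{BIW22} later showed that the pseudo-dimension is $\Theta(n)$ when $m=k=1$, and bounded the fat shattering dimension for general $m$ and $k$. Sakaue and Oki~\cite{SO23} improved the latter bound. Both papers use the Goldberg--Jerrum method~\cite{GJ95}, which counts sign patterns of polynomials. They obtain uniform convergence with no robustness assumption and with unspecified constants. That is a different statement from the Main Theorem, and we neither use it nor recover it. The coordinate-free form of the loss that we work with also appears in~\cite[Fact~4.1]{BIW22}. We know of no proof of the Main Theorem other than the original one.

The worst-case bound is deduced in~\cite{IVY19} from Lemma~4.3 of Clarkson and Woodruff~\cite{CW09}, which identifies the best rank-$k$ approximation within a subspace. Liu et al.~\cite{LLVWW20} extended the bound to other sketching algorithms. Our proof uses the same orthogonal splitting that underlies the Clarkson--Woodruff lemma, applied directly to the two outputs being compared.

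\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. By $[M]_k$ we mean any minimizer of $\|M-Y\|_F$ over matrices $Y$ of rank at most $k$.

\paragraph{The sketching algorithm.}
Given $A$ and $S$, the algorithm of~\cite{S06,CW09} computes the compact singular value decomposition $SA=U\Sigma V^\top$ and returns $[AV]_kV^\top$ (the zero matrix if $SA=0$). We use only that the columns of $V$ form an orthonormal basis of the row space of $SA$. In particular, $\ker V^\top=\ker SA$.

\paragraph{The case of $m=1$.}
Here the sketching matrix is a single row $s^\top$ with $\|s\|\le1$. As in~\cite{IVY19}, the inputs come from a distribution $\D$ on matrices with $\|A\|_2=1$. If $A$ has singular values $\lambda_i$ and left singular vectors $U_i$, set
\[
q_A(s)=\|A^\top s\|^2=\sum_i\lambda_i^2\langle s,U_i\rangle^2,
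\qquad
f_A(s)=\frac{\|AA^\top s\|^2}{\|A^\top s\|^2}
=\frac{\sum_i\lambda_i^4\langle s,U_i\rangle^2}{\sum_i\lambda_i^2\langle s,U_i\rangle^2}.
\]
The algorithm's output has squared error $\|A\|_F^2-f_A(s)$. When $A^\top s=0$ we put $f_A(s)=0$; any other value in $[0,1]$ would serve equally well in the proofs. For a training set $\Tr=(A_1,\dots,A_N)$ of independent samples from $\D$, the expected and empirical losses are
\[
\LL(s)=-\E_{A\sim\D}\,f_A(s),
\qquad
\hL(s)=-\frac1N\sum_{j=1}^N f_{A_j}(s).
\]

\begin{definition}[\cite{IVY19}]
A vector $s$ is \emph{$(\rho,\delta)$-robust with respect to $\Tr$} if $q_{A_j}(s)<\delta$ for at most $\rho N$ indices $j$.
\end{definition}

The candidate vectors in~\cite{IVY19} form a discretization $G$ of the unit sphere with $|G|\le C/\eps^d$. For us, $G$ can be any finite set of vectors of norm at most $1$ that is fixed before the sample is drawn.

\section{Worst Case Bound}\label{sec:worst}

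Let $S_*$ be obtained by appending arbitrary rows to a sketching matrix $S_1$. Let $V_*$ and $V_1$ be the matrices that the algorithm computes from $S_*A$ and $S_1A$.

\begin{theorem}[Theorem~4.1 of~\cite{IVY19}]
The outputs $X_*=[AV_*]_kV_*^\top$ and $X_1=[AV_1]_kV_1^\top$ satisfy $\|A-X_*\|_F\le\|A-X_1\|_F$.
\end{theorem}

\begin{proof}
Complete $V_*$ to an orthogonal matrix $(V_*\;\,W)$. Then $S_*AW=0$, hence $S_1AW=0$, and so $X_*W=X_1W=0$. Multiplication by $(V_*\;\,W)$ preserves the Frobenius norm, so
\[
\|A-X_*\|_F^2=\|AV_*-[AV_*]_k\|_F^2+\|AW\|_F^2
\le\|AV_*-X_1V_*\|_F^2+\|AW\|_F^2=\|A-X_1\|_F^2 .
\]
The inequality is the definition of $[AV_*]_k$, because $X_1V_*$ has rank at most $k$.
\end{proof}

\section{Generalization Bounds}\label{sec:gen}

We prove the following stronger form of the Main Theorem, and then compare it with the original statement.

\begin{theorem}\label{thm:strong}
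Let $0\le\rho<1$, $\delta>0$ and $0<\eta<1$, and put $\theta=\rho/(1-\eta)$. With probability at least $1-|G|\,e^{-\eta^2\theta N/2}$, every $s\in G$ that is $(\rho,\delta)$-robust with respect to $\Tr$ satisfies
\begin{equation}\label{eq:strong}
\LL(s)\;\le\;-\delta(1-\theta)\;\le\;\hL(s)+\delta\theta+1-\delta .
\end{equation}
\end{theorem}

The proof rests on one observation.

\begin{lemma}\label{lem:cs}
If $\|A\|_2\le1$ and $\|s\|\le1$, then $q_A(s)\le f_A(s)\le1$.
\end{lemma}

\begin{proof}
We may assume $A^\top s\ne0$. By Cauchy--Schwarz and $\|A\|_2\le 1$,
\[
\|A^\top s\|^2=\langle s,AA^\top s\rangle\le\|AA^\top s\|\le\|A^\top s\| .
\]
Square, and divide by $\|A^\top s\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
The second inequality in~\eqref{eq:strong} always holds, since $\hL(s)\ge-1$ by Lemma~\ref{lem:cs}. For the first, fix $s\in G$ and let $p=\Pr_{A\sim\D}[q_A(s)<\delta]$.

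If $p\le\theta$, then Lemma~\ref{lem:cs} gives $-\LL(s)\ge\E\,q_A(s)\ge\delta(1-p)\ge\delta(1-\theta)$, whatever the sample is.

If $p>\theta$, then $s$ is unlikely to be robust. The number $Z$ of indices $j$ with $q_{A_j}(s)<\delta$ is binomial with parameters $N$ and $p$. Markov's inequality for $e^{-\eta Z}$ gives
\[
\Pr[Z\le\rho N]\le e^{\eta\rho N}\bigl(1-p(1-e^{-\eta})\bigr)^N
\le e^{\eta\rho N-\theta(\eta-\eta^2/2)N}=e^{-\eta^2\theta N/2},
\]
where we used $1-x\le e^{-x}$, $\;1-e^{-\eta}\ge\eta-\eta^2/2$, and $\rho=(1-\eta)\theta$. A union bound over the vectors of $G$ with $p>\theta$ finishes the proof.
\end{proof}

The original statement follows by weakening each term.\footnote{The exponents in~\cite{IVY19} contain an undefined symbol $p$, which stands for $\rho$, as the proofs there show. The original proof also invokes a Rademacher bound that may fail with probability $\delta$, and this amount is not subtracted in the statement. Our proof has no such event, so it gives the probability as stated.}

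\begin{theorem}[Main Theorem of~\cite{IVY19}]\label{thm:main}
Let $0\le\rho<1$, $\delta>0$, $0<\eta<1$ and $|G|\le C/\eps^d$. With probability at least
\[
1-\frac{C}{\eps^d}\,e^{-\eta^2\rho N/2}-\frac{C}{\eps^d}\,e^{-\eta^2\rho N/(3(1-\eta))},
\]
every $s\in G$ that is $(\rho,\delta)$-robust with respect to $\Tr$ satisfies
\[
\LL(s)\le\hL(s)+\frac{2(1+\eta)\rho}{1-\eta}+\frac{1-\delta}{\delta}+\frac{2d}{\sqrt N}+4\sqrt{\frac{2\log(4/\delta)}{N}} .
\]
\end{theorem}

\begin{proof}
If $\delta>1$, no vector in $G$ is robust, because $q_A(s)\le1$ and $\rho<1$. If $\delta\le1$, apply Theorem~\ref{thm:strong}. We have $\delta\theta\le2(1+\eta)\theta$ and $1-\delta\le(1-\delta)/\delta$, and the last two terms above are positive. Since $\theta\ge\rho$, the failure probability is at most $(C/\eps^d)\,e^{-\eta^2\rho N/2}$.
\end{proof}

\section{Conclusions}
The Main Theorem of~\cite{IVY19} follows from one application of the Cauchy--Schwarz inequality and one binomial tail bound. The proof also explains the form of the result. Its error term does not vanish as $N$ grows, and since both losses lie in $[-1,0]$, it is informative only for $\delta>1/2$. In that range robustness by itself already forces a small loss. Bounds that tend to zero with $N$ need a different argument, such as that of~\cite{BIW22}.

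\appendix
\section{Removing the Discretization}\label{sec:nogrid}

The lower bound in Lemma~\ref{lem:cs} is a quadratic form in $s$, so one matrix controls it for all $s$ at once. This gives a variant of Theorem~\ref{thm:strong} with no set $G$, in which the dimension is replaced by the average stable rank $r=\E_{A\sim\D}\|A\|_F^2$.

We use McDiarmid's inequality~\cite{M89}. It states that if a function $Y$ of $N$ independent variables changes by at most $c$ when any one variable is changed, then $\Pr[Y\ge\E Y+t]\le e^{-2t^2/(Nc^2)}$ for all $t>0$.

\begin{theorem}
Let $0<\beta<1$. With probability at least $1-\beta$, for all $0\le\rho<1$ and $\delta>0$, every $s$ with $\|s\|\le1$ that is $(\rho,\delta)$-robust with respect to $\Tr$ satisfies
\[
\LL(s)\le\hL(s)+\delta\rho+1-\delta+\sqrt{\frac rN}+\sqrt{\frac{\ln(1/\beta)}{2N}} .
\]
\end{theorem}

\begin{proof}
Let $M=\E\,AA^\top$, $\hat M=\frac1N\sum_jA_jA_j^\top$ and $Y=\|M-\hat M\|_2$. Lemma~\ref{lem:cs} and robustness give
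\[
-\LL(s)\ge s^\top Ms\ge s^\top\hat Ms-Y\ge\delta(1-\rho)-Y .
\]
Since $\hL(s)\ge-1$, it remains to bound $Y$. By independence and $\|A\|_2=1$,
\[
(\E Y)^2\le\E\|M-\hat M\|_F^2\le\frac{\E\|AA^\top\|_F^2}{N}\le\frac rN .
\]
Because $0\preceq AA^\top\preceq I$, replacing one sample changes $Y$ by at most $1/N$. McDiarmid's inequality now gives $Y\le\sqrt{r/N}+\sqrt{\ln(1/\beta)/(2N)}$ with probability at least $1-\beta$.
\end{proof}

\end{document}
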